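# The qubit and shot cost of universality for duplication-free quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duplication-free quantum neural network (DQNN) applies classical sigmoids to expectation values measured on a single copy of the input state. The model is known to be universal, but the known theorem gives no rate, assumes exact expectation values, and uses more observables than one circuit with Pauli readout provides. We determine the cost of universality for one circuit, Pauli readout and finitely many shots. With $n$ qubits and $S$ shots, the worst-case root-mean-square error on $r$-Hölder functions of $d\ge2$ variables has the exact order
$$4^{-nr/(d-1)}+(2^nS)^{-r/(2d)}+S^{-r/(d+1)}+S^{-1/2}.$$
The only exception is $r=(d+1)/2$, where our bounds differ by at most a factor $\sqrt{\log S}$. In particular, no fixed register is universal, and accuracy $\epsilon$ takes $\frac{d-1}{2r}\log_2\frac1\epsilon+O(1)$ qubits. The optimal circuit is explicit, has polynomially many gates in $n$, and does not depend on the target.

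## 1 Introduction

Sigmoid networks with one hidden layer can approximate every continuous function on a compact set [1]. To use such a theorem, one also needs to know what a given accuracy costs. A basic classical answer is due to Maiorov: sums of $N$ ridge functions $g_j(w_j\cdot x)$ approximate functions of smoothness $r$ on the $d$-dimensional ball with worst-case error of order $N^{-r/(d-1)}$ [2, 3].

A quantum neural network (QNN) needs a source of nonlinearity. Several models obtain it by encoding the input repeatedly [4, 5, 6]. For circuits in which the input enters many gates, error bounds are now available for Fourier-integrable, Hölder, periodic and Sobolev targets [7, 8, 9, 10], and for noisy hardware [11]. Hou, Zhou, Li, Jin and Wang [12] proposed the duplication-free QNN (DQNN), which prepares the input state once per run and passes Pauli expectation values through sigmoids. Their main theorem is density in $L^2$. Its proof replaces the Pauli strings by an unbounded number of rank-one projectors, and the later version [13] supplies one circuit for each projector. Neither theorem bounds the number of circuit runs, or decides whether one circuit with Pauli readout is universal.

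In this work, we replace that density theorem by matching upper and lower bounds in the number of qubits and the number of runs. For the upper bound, we build one circuit in which exponentially many Pauli strings form grids of ridge directions at many resolutions at once. For the lower bound, we show that an $n$-qubit register has only $O(2^n)$ strings that respond strongly to the input, and that shot noise limits what the others can contribute.

## 2 The DQNN and its resources

Let $d\ge2$, let $\Omega\subset[-1,1]^d$ be compact, and let $\rho(u)$, $u\in\Omega$, be a continuous family of $n_0$-qubit states. We make two assumptions.

**(A1)** There are Hermitian matrices $A_1,\dots,A_d$ of norm at most one with $\operatorname{Tr}(A_i\rho(u))=u_i$.

**(A2)** On some open cube in $\Omega$, the real and imaginary parts of the entries of $\rho(u)$ are real-analytic algebraic functions.

The amplitude encoding of [12] satisfies both. It sends $x$ in a closed spherical shell about the origin to the unit vector $\bar x$ proportional to $(x,|x|/(1+|x|),0,\dots,0)$, and its image is called $\mathbb S_0$. The observables $A_i=|i\rangle\langle d+1|+|d+1\rangle\langle i|$ give
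$$u=\frac{2(1+|x|)}{1+(1+|x|)^2}\,\frac{x}{|x|}.$$
This is an algebraic, analytic diffeomorphism between two shells. Hölder and $L^2$ norms in $x$, $\bar x$ and $u$ are therefore equivalent.

A DQNN on $n\ge n_0$ qubits has one unitary $U$ and distinct Pauli strings $B_1,\dots,B_N$. As in the theorem of [12], any unitary is allowed. The added qubits start in $|0\rangle$, which for amplitude encoding just lengthens the zero padding. Put
$$q_j(u)=\operatorname{Tr}\big[B_jU(\rho(u)\otimes|0\rangle\langle0|)U^\dagger\big].$$
Following the accounting of [12, 13], each observable is measured in its own runs, or *shots*. Let $\tilde q_j$ be the mean of $s_j$ independent outcomes of $B_j$. The output is the finite sum
$$Q(u)=\sum_{j,l}\alpha_{jl}\,\sigma\big(a_{jl}(\tilde q_j-c_{jl})\big),\qquad \sigma(z)=\frac1{1+e^{-z}},$$
with $\alpha_{jl}\in\mathbb R$, $a_{jl}>0$ and $c_{jl}\in[0,1]$. One observable may feed several sigmoids. The network uses at most $S$ shots if $\sum_js_j\le S$, and $S=\infty$ means that $\tilde q_j=q_j$.

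For $r>0$, let $\mathcal H^r$ be the unit ball of the Hölder space $C^{\lceil r\rceil-1,\,r+1-\lceil r\rceil}(\mathbb R^d)$. We study
$$E(n,S)=\sup_{f\in\mathcal H^r}\ \inf_Q\Big(\int_\Omega\mathbb E\,|Q(u)-f(u)|^2\,du\Big)^{1/2},$$
where $Q$ ranges over all DQNNs with $n$ qubits and at most $S$ shots. Every part of the network may depend on $f$. Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and the encoding.

## 3 Sharp universality of the DQNN

**Theorem 1.** *Let $r>0$, $n\ge n_0$ and $1\le S\le\infty$, and put*
$$\mathcal R(n,S)=4^{-nr/(d-1)}+(2^nS)^{-r/(2d)}+S^{-r/(d+1)}+S^{-1/2}.$$
*If $r\ne(d+1)/2$ or $S=\infty$, then*
$$c\,\mathcal R(n,S)\le E(n,S)\le C\,\mathcal R(n,S).$$
*In the remaining case the lower bound is unchanged, and the upper bound holds with the last term replaced by $(\log(2S)/S)^{1/2}$.*

*The upper bound is attained with $\operatorname{poly}(n)$ two-qubit gates. The circuit, the Pauli strings and the numbers $s_j$ do not depend on $f$. For $S=\infty$, the upper bound also holds in the uniform norm.*

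The upper bound is proved in Appendix A and the lower bound in Appendix B. Here we explain informally where the four terms come from.

An error $k^{-r}$ requires resolving frequency $k$, and this takes about $k^{d-1}$ observables. There are only $4^n$ Pauli strings, which gives the first term. The squared Pauli expectation values of a state sum to at most $2^n$, so most of the chosen strings have squared signal $\lambda^2\lesssim\min(1,2^n/k^{d-1})$. Each of them needs about $k^2/\lambda^2$ shots to resolve frequency $k$. Hence $S\gtrsim k^{2d}/2^n$ and $S\gtrsim k^{d+1}$, which give the next two terms. The last term is the usual sampling error.

Theorem 1 implies the universality theorem of [12]. Smooth functions are dense in $L^2$, and each $q_j$ is the expectation of an observable on the data register. With exact expectation values, universality also holds if every sigmoid must have its own Pauli string: add idle qubits in $|0\rangle$ and append different $Z$-strings on them.

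The proofs borrow several ideas. The circuit uses a Hadamard test on a linear combination of operators [14], and storing many variables in the Pauli correlators of few qubits appears in [15]. Discretizing ridge integrals goes back at least to [16], and we use a pseudo-polar grid [17]. Unbiased estimation of an approximating polynomial follows [18], with Hoeffding's U-statistics [19]. The lower bound adapts Maiorov's sign counting [2], the dimension count behind Bernstein's theory of holonomic modules [20], and Maurey's sampling argument [21].

## 4 Qubit and shot complexity for the DQNN

Requiring each term of $\mathcal R$ to be $O(\epsilon)$ gives the cost of a prescribed accuracy.

**Corollary 2.** *Let $r\neq(d+1)/2$ and $0<\epsilon<1$, and put*
$$n_\epsilon=\frac{d-1}{2r}\log_2\frac1\epsilon,\qquad S_\epsilon(n)=\epsilon^{-2}+\epsilon^{-(d+1)/r}+2^{-n}\epsilon^{-2d/r}.$$
*Then $E(n,S)\le\epsilon$ if $n\ge n_\epsilon+C$ and $S\ge CS_\epsilon(n)$. Conversely, $E(n,S)>\epsilon$ if $n\le n_\epsilon-C$ or $S\le cS_\epsilon(n)$.*

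| Qubits $n$ | Order of the optimal number of shots |
|---|---|
| at most $n_\epsilon-C$ | no number suffices |
| $\lceil n_\epsilon+C\rceil$ | $\epsilon^{-2}+\epsilon^{-(3d+1)/(2r)}$ |
| between $n_\epsilon+C$ and $2n_\epsilon$ | $\epsilon^{-2}+2^{-n}\epsilon^{-2d/r}$ |
| at least $2n_\epsilon$ | $\epsilon^{-2}+\epsilon^{-(d+1)/r}$ |

*Table 1. The cost of a small accuracy $\epsilon$ on $\mathcal H^r$.*

Qubits beyond twice the minimum save at most a constant factor in shots. The lower bound in the last row holds for arbitrary two-outcome measurements, each made in its own runs. It therefore also covers the projectors of [12] and the multiple circuits of [13]. Thus one circuit on $\lceil 2n_\epsilon\rceil$ qubits is as economical in shots, up to a constant, as any number of circuits.

## 5 Applications

Consider Lipschitz regression in two variables with the encoding of [12]. The smallest adequate register has $\frac12\log_2\frac1\epsilon+O(1)$ qubits, and a register of that size takes $\Theta(\epsilon^{-7/2})$ shots. With $\log_2\frac1\epsilon$ qubits the cost falls to $\Theta(\epsilon^{-3})$, and it falls no further.

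For smoother targets the trade-off disappears. If $r\ge(3d+1)/4$, one network achieves both $n_\epsilon+O(1)$ qubits and $O(\epsilon^{-2})$ shots.

The theorem also applies to quantum data. The set of all $n_0$-qubit states satisfies (A1) and (A2) with $d=4^{n_0}-1$, taking the nontrivial Pauli strings as the $A_i$. For Lipschitz functions of a one-qubit mixed state, a DQNN needs $\Omega(\epsilon^{-4})$ copies of the state in the worst case, whatever its size. Tomography followed by evaluation of $f$ needs $O(\epsilon^{-2})$. The difference is the price of applying each nonlinearity to only one measured mean.

## 6 Conclusion

We have found the order of the approximation error of the DQNN jointly in qubits and shots, apart from a factor $\sqrt{\log S}$ at one value of the smoothness. The constants depend on $d$, and we do not bound the output weights or study training. The lower bounds use the defining feature of the architecture, that measured means are not mixed before the sigmoids. The bounds involving $S$ also use that each run reads one observable. The corresponding trade-off when commuting strings share their runs is left open.

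## Appendix A: The proof of the upper bound in Theorem 1

We first note that the functions $z\mapsto\sigma(3(z-c))$, $c\in[0,1]$, span a dense subspace of $C[-1,1]$. If a signed measure $\mu$ annihilates them, then $\int(1+te^{-3z})^{-1}d\mu(z)$ vanishes for $1\le t\le e^3$, and by analyticity also near $t=0$. So $\mu$ annihilates all polynomials in $e^{-3z}$, and $\mu=0$. A sample mean takes finitely many values. Hence every function of $\tilde q_j$ is exactly an admissible sum of sigmoids.

### A.1 The circuit

For an affine function $h$, let $\|h\|$ be the sum of the absolute values of its coefficients, including the constant term. Given $n'\ge10$, call $m\in\{0,10,20,\dots\}$ a *level* if $m\le n'-10$.

**Lemma 3.** *For every level $m$ and all $l,i\in\{1,\dots,d\}$, let $h_{mli}$ be a real affine function of $y\in\{\pm1\}^{n'+m-10}$. Suppose that $\sum_m\|h_{mli}\|\le1$ for all $l,i$. Then there are a circuit with $n'+O(1)$ qubits and $\operatorname{poly}(n')$ gates, and distinct Pauli strings $B_{mly}$, whose expectation values are*
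$$\pm\frac{2^{-m/2}}{3d^2}\sum_{i=1}^dh_{mli}(y)\,u_i .$$
*The signs do not depend on $u$.*

*Proof.* At level $m$, divide $n'$ qubits, in order, into a *head* of $m$ qubits, a *marker* of five, a *label* of five, and the remaining *tail*. For bit strings $a,b$ on the head and $b'$ on the tail, let $y$ list all the signs $(-1)^{a_j},(-1)^{b_j},(-1)^{b'_j}$. Put
$$W_{my}=X^aZ^b\otimes X^{\otimes5}\otimes I^{\otimes5}\otimes Z^{b'}.$$

*One level.* Fix $l,i,m$ and write
$$h_{mli}(y)=\alpha_0+\sum_j\alpha_j(-1)^{a_j}+\sum_j\beta_j(-1)^{b_j}+\sum_j\gamma_j(-1)^{b'_j}.$$
Let $|e_j\rangle$ be the basis state with a single one in position $j$, and let $|+\rangle$ be the uniform superposition on the head. On head and tail together, define
$$\begin{aligned}
\phi^1_m&=\Big(\alpha_0+\sum_j\alpha_jZ_j\Big)|+\rangle\otimes|0\rangle,&\psi^1_m&=|0\rangle\otimes|0\rangle,\\
\phi^2_m&=|+\rangle\otimes|0\rangle,&\psi^2_m&=\sum_j\beta_j|e_j\rangle\otimes|0\rangle,\\
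\phi^3_m&=|+\rangle\otimes\sum_j|\gamma_j|^{1/2}|e_j\rangle,&\psi^3_m&=|0\rangle\otimes\sum_j\operatorname{sgn}(\gamma_j)|\gamma_j|^{1/2}|e_j\rangle.
\end{aligned}$$
Each pair produces the corresponding part of $h_{mli}$, so
$$\sum_{p=1}^3\langle\phi_m^p|X^aZ^b\otimes Z^{b'}|\psi_m^p\rangle=2^{-m/2}h_{mli}(y).$$
In each pair the product of the norms is at most $\|h_{mli}\|$. Rescale the pair, keeping its matrix elements, so that both norms are at most $\|h_{mli}\|^{1/2}$. Now insert the marker and label, using $|11111\rangle|11111\rangle$ in $\phi_m^p$ and $|00000\rangle|11111\rangle$ in $\psi_m^p$.

*All levels together.* Cut the $n'$ positions into consecutive blocks of five, the last possibly shorter. Call a block of a bit string *heavy* if it has at least three ones. A string in the support of a level-$m$ vector has at most one nonzero bit in its tail, so its last heavy block is its label. Different levels therefore have disjoint supports, and
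$$\phi_{lip}=\sum_m\phi_m^p,\qquad \psi_{lip}=\sum_m\psi_m^p$$
have norm at most one.

Take strings in the supports of $\phi^p_{m'}$ and $\psi^p_{m''}$, and add them modulo two. If $m'\ne m''$, the last heavy block of the sum is the label of level $\max(m',m'')$. If $m'=m''$, it is the marker of that level. The last heavy block of the pattern flipped by $W_{my}$ is the marker of level $m$. Markers are odd-numbered blocks and labels are even-numbered blocks. So only $m'=m''=m$ contributes, and
$$\sum_p\langle\phi_{lip}|W_{my}|\psi_{lip}\rangle=2^{-m/2}h_{mli}(y).\tag{1}$$

*Coupling to the data.* Add $d$ flag qubits and an index register with $3d^2+1$ basis states $|l,i,p\rangle$ and $|*\rangle$. For a data vector $v$, put
$$V_0v=\frac1{\sqrt{6d^2}}\sum_{l,i,p}|l,i,p\rangle\otimes\Big(|0\rangle\otimes v\otimes\phi_{lip}+|e_l\rangle\otimes A_iv\otimes\psi_{lip}\Big).$$
Then $V_0^\dagger V_0\le I$, so
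$$Vv=V_0v+|*\rangle\otimes|0\rangle\otimes(I-V_0^\dagger V_0)^{1/2}v\otimes|0\rangle$$
is an isometry. Extend it to a unitary $U$. Let
$$B=|0\rangle\langle1|_l\otimes W_{my}+|1\rangle\langle0|_l\otimes W_{my}^\dagger,$$
where the first factor acts on flag $l$. Since $W_{my}^\dagger=\pm W_{my}$, this is $X_l\otimes W_{my}$ or $Y_l\otimes \mathrm iW_{my}$. In both cases it is a Pauli string up to sign, and different triples $(m,l,y)$ give different strings. By (1),
$$V^\dagger BV=\frac{2^{-m/2}}{3d^2}\sum_ih_{mli}(y)A_i,$$
and (A1) gives the stated expectation values.

*Gate count.* We use sequential preparation [22]. The range of $V$ lies in the span of $D=O(n'^2)$ product vectors. Its support on any initial segment of qubits thus has dimension at most $D$. A unitary on the first $\lceil\log_2D\rceil+1$ qubits can therefore reset the first qubit to $|0\rangle$. Move this window along the register, resetting one qubit at each step. One more unitary on the last window, followed by swaps, returns $v$ to the data register. Each window unitary takes $\operatorname{poly}(D)$ two-qubit gates. Reversing the process implements $V$. ∎

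### A.2 Ridge decomposition

We write $\hat H(\xi)=\int H(v)e^{-\mathrm i\xi\cdot v}dv$. The symbol $O(\kappa^{-\infty})$ means $O(\kappa^{-A})$ for every $A$, uniformly in the target. For a power of two $\kappa\ge1$, let $D_{\kappa,l}$ consist of the $w\in\mathbb R^d$ with $w_l=1$ whose other coordinates are odd multiples of $1/(2\kappa)$ in $(-2,2)$. The union $D_\kappa$ of these $d$ sets has $d(4\kappa)^{d-1}$ elements.

**Lemma 4.** *Let $H$ be a real Schwartz function with $\hat H$ supported in $|\xi|\le\kappa$. Suppose that $\|H\|_1\le C$ and $\int_{|v|_\infty>3}|H|=O(\kappa^{-\infty})$. Then there are real functions $g_w$, $w\in D_\kappa$, with Fourier support in $[-\kappa,\kappa]$, whose entire extensions satisfy $|g_w(z)|\le C\kappa e^{\kappa|z|}$, such that*
$$\sup_{u\in[-1,1]^d}\Big|H(u)-\sum_wg_w(w\cdot u)\Big|=O(\kappa^{-\infty}),\tag{2}$$
$$\sum_w\|g_w'\|_{L^2(\mathbb R)}^2\le C\kappa^{1-d}\int|\xi|^{d+1}|\hat H(\xi)|^2d\xi+O(\kappa^{-\infty}).\tag{3}$$

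*Proof.* Choose a smooth partition of unity $\zeta_1,\dots,\zeta_d$ on $\mathbb R^d\setminus\{0\}$, even and homogeneous of degree zero, with $\zeta_l$ supported in $\{|\xi|_\infty<2|\xi_l|\}$. For $w\in D_{\kappa,l}$, put
$$g_w(z)=(2\pi)^{-d}\kappa^{1-d}\zeta_l(w)\int_{-\kappa}^{\kappa}|\omega|^{d-1}\hat H(\omega w)e^{\mathrm i\omega z}d\omega .$$
Reality, the Fourier support and the growth bound follow directly.

Suppose that $\|\Phi\|_1\le C$ and $\int_{|v|_\infty>6}|\Phi|=O(\kappa^{-\infty})$. We claim that, uniformly for $|\omega|\le\kappa$,
$$\kappa^{1-d}\sum_{w\in D_{\kappa,l}}\zeta_l(w)\hat\Phi(\omega w)=\int_{w_l=1}\zeta_l(w)\hat\Phi(\omega w)\,dw+O(\kappa^{-\infty}).\tag{4}$$
First replace $\hat\Phi(\omega w)$ by $e^{-\mathrm i\omega w\cdot v}$. The restriction $\zeta$ of $\zeta_l$ to $w_l=1$ is smooth and compactly supported in $(-2,2)^{d-1}$. By Poisson summation, the error is at most
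$$\sum_{j\in\mathbb Z^{d-1}\setminus\{0\}}|\hat\zeta(2\pi\kappa j+\omega v')|,$$
where $v'$ omits coordinate $l$. This is $O(\kappa^{-\infty})$ when $|v|_\infty\le6$, because $6<2\pi$. For all other $v$ the error is $O(1)$. Integrating against $\Phi(v)$ proves (4).

The substitution $\xi=\omega w$ has Jacobian $|\omega|^{d-1}$. So (4) with $\Phi=H(\cdot+u)$, together with Fourier inversion, gives (2). By Plancherel's theorem and $\zeta_l^2\le\zeta_l$,
$$\|g_w'\|_2^2\le C\kappa^{2-2d}\zeta_l(w)\int_{-\kappa}^\kappa|\omega|^{2d}|\hat H(\omega w)|^2d\omega .$$
Sum over $w$, apply (4) with $\Phi=H*H(-\,\cdot)$, and use $|\omega|\le|\xi|$. This gives (3). ∎

### A.3 Estimating one ridge function

**Lemma 5.** *Let $g$ be one of the functions of Lemma 4. Let $0<\lambda\le1$ and $s\lambda^2\ge C_0\kappa^2$, where $C_0$ is a sufficiently large constant. Suppose that $Y_1,\dots,Y_s$ are independent signs with mean $\lambda z$, where $z\in[-2d,2d]$ is unknown. Then some function $\tilde g$ of their sample mean satisfies $|\mathbb E\tilde g-g(z)|\le Ce^{-\kappa}$ and $\operatorname{Var}\tilde g\le v(z)$, where $v\geq0$ and*
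$$\int_{-2d}^{2d}v(z)\,dz\le\frac{C}{s\lambda^2}\big(\|g'\|_2^2+e^{-2\kappa}\big).$$

*Proof.* Apply Cauchy's estimates on the circle of radius $4d+2$. They show that the Taylor polynomial $P$ of $g$ of a suitable degree $M\le C\kappa$ satisfies $|g-P|\le Ce^{-\kappa}$ on the disc $|z|\le2d+1$. Put $\beta=2/(s\lambda^2)$. For large $C_0$ we have $s\ge2M$, $\beta\kappa^2\le1$ and $\beta M\le1/2$.

There is a unique symmetric multi-affine polynomial in $s$ variables that equals $P$ on the diagonal. Let $\tilde g$ be its value at $(Y_1/\lambda,\dots,Y_s/\lambda)$. As a symmetric function of signs, it depends only on their mean. By uniqueness,
$$\tilde g=\sum_{j=0}^M\frac{P^{(j)}(z)}{j!}\binom sj^{-1}\sum_{|J|=j}\ \prod_{i\in J}\Big(\frac{Y_i}\lambda-z\Big).$$
The products are orthogonal, and those with $j$ factors have second moment at most $\lambda^{-2j}$. Also $\binom sj\ge(s/2)^j/j!$. Hence $\mathbb E\tilde g=P(z)$ and
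$$\operatorname{Var}\tilde g\le v(z):=\sum_{j=1}^M\frac{\beta^j}{j!}P^{(j)}(z)^2 .$$
The Fourier support gives $\|g^{(j)}\|_2\le\kappa^{j-1}\|g'\|_2$. Cauchy's estimates give $|(g-P)^{(j)}|\le Cj!\,e^{-\kappa}$ on $[-2d,2d]$. Since $j!\le M^{j-1}$,
$$\int_{-2d}^{2d}v\le2\beta\|g'\|_2^2\sum_{j\ge1}\frac{(\beta\kappa^2)^{j-1}}{j!}+C\beta e^{-2\kappa}\sum_{j\ge1}(\beta M)^{j-1}.$$
Both series are bounded. ∎

### A.4 Assembling the network

It suffices to reach the stated error with $n+C$ qubits and $CS$ shots. Changing $n$ by a constant, or $S$ by a constant factor, changes the bound by a constant factor. When $n$ or $S$ is bounded, the zero network is good enough.

*Scales.* Put
$$k=\min\big\{4^{n/(d-1)},\,(2^nS)^{1/(2d)},\,S^{1/(d+1)}\big\},$$
so that $\mathcal R(n,S)$ has order $k^{-r}+S^{-1/2}$. Let $\kappa_0$ be the largest power of two not exceeding $\min\{k,2^{n/(d-1)}\}$. Then $\kappa_0\ge\sqrt k/2$. Put $\kappa_i=2^{10i}\kappa_0$ and $m_i=10(d-1)i$ for $0\le i\le I$, where $I$ is the last index with $\kappa_I\le k$. If $I\ge1$, then $\kappa_0>2^{n/(d-1)}/2$, and so
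$$2^{m_i}=(\kappa_i/\kappa_0)^{d-1}\le2^{d-1-n}\kappa_i^{d-1}\le2^{n+d-1}\qquad(1\le i\le I).\tag{5}$$
Fix $0<\delta\le1/6$, with $3\delta<2d-2r$ if $r<d$. Put $\theta_0=1$ and $\theta_i=(\kappa_i/k)^\delta$ for $i\ge1$. Then $\sum_i\theta_i\le C$.

*Observables.* Take $n'=n+2d+10$. By (5), each $m_i$ is a level. It offers $n+2d+m_i\ge(d-1)\log_2(4\kappa_i)$ signs. With $p=\log_2(4\kappa_i)$ signs, the sum $\sum_{j=1}^p2^{1-j}y_j$ runs through the odd multiples of $1/(2\kappa_i)$ in $(-2,2)$. Thus $D_{\kappa_i,l}$ is the range of a map $y\mapsto w(y)$ whose coordinates are affine with norm at most two.

Apply Lemma 3 with $c\,\theta_iw(y)$ at level $m_i$, for a small constant $c$, and with zero at the other levels. For every $i$ and every $w\in D_{\kappa_i}$, we obtain a separate Pauli string with expectation
$$\pm\lambda_i\,w\cdot u,\qquad\lambda_i=c'\theta_i2^{-m_i/2}\le1.$$
The known sign is absorbed in the classical processing.

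*Shots.* For finite $S$, give each of these strings $s_i=\lceil C_1\theta_iS\kappa_i^{1-d}\rceil$ shots. Since $\theta_iS\kappa_i^{1-d}\ge1$, the total is at most $CS$. Moreover,
$$s_i\lambda_i^2\ge cC_1\,\theta_i^3S\,2^{-m_i}\kappa_i^{1-d}\ge c''C_1\kappa_i^2.\tag{6}$$
For $i=0$, the second inequality follows from $S\ge k^{d+1}$. For $i\ge1$, it follows from (5) and $2^nS\ge k^{2d}$. So Lemma 5 applies when $C_1$ is large.

*The target.* Multiply $f\in\mathcal H^r$ by a fixed cutoff to obtain a function $F$ that equals $f$ on $\Omega$ and is supported in $[-2,2]^d$. Choose a real even Schwartz function $\varphi$ whose Fourier transform is supported in the unit ball and equals one near zero. Put $F_\kappa=F*\kappa^d\varphi(\kappa\,\cdot)$.

Outside $[-3,3]^d$, the $L^1$ and $L^2$ norms of $F_\kappa$ are $O(\kappa^{-\infty})$. Taylor's formula and the vanishing moments of $\varphi$ give $\|F-F_\kappa\|_\infty\le C\kappa^{-r}$. The same bound therefore holds in $L^2$, and $\int_{|\xi|>\kappa}|\hat F|^2\le C\kappa^{-2r}$. For $H_0=F_{\kappa_0}$ and $H_i=F_{\kappa_i}-F_{\kappa_{i-1}}$, this yields
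$$\int|\xi|^{d+1}|\hat H_0|^2\le C\sum_{1\le2^j\le k}2^{j(d+1-2r)},\qquad\int|\xi|^{d+1}|\hat H_i|^2\le C\kappa_i^{d+1-2r}\quad(i\ge1).\tag{7}$$
Apply Lemma 4 to each $H_i$ at scale $\kappa_i$. Because $\kappa_0\ge\sqrt k/2$ and $\kappa_I>2^{-10}k$, the sum of all the resulting ridge functions is uniformly within $Ck^{-r}$ of $f$ on $\Omega$. By the density of sigmoid sums, this settles $S=\infty$.

For finite $S$, let $Q$ be the sum of the estimators of Lemma 5. Its bias is still at most $Ck^{-r}$, and the variances add. Each $w$ has a coordinate equal to one, so $\int_\Omega v(w\cdot u)\,du\le2^{d-1}\int_{-2d}^{2d}v$. Combining (3), (5), (6) and (7) gives
$$\int_\Omega\operatorname{Var}Q\le\frac CS\sum_{1\le2^j\le k}2^{j(d+1-2r)}+\frac C{2^nS}\sum_{i=1}^I\Big(\frac k{\kappa_i}\Big)^{3\delta}\kappa_i^{2d-2r}.$$
If $2r\ne d+1$, the first term is at most $C(1+k^{d+1-2r})/S\le C(S^{-1}+k^{-2r})$. If $2r=d+1$, it is at most $C\log(2S)/S$. If $r<d$, the second term is at most $Ck^{2d-2r}/(2^nS)\le Ck^{-2r}$. If $r\ge d$, it is at most $C\sqrt k/(2^nS)\le C/S$. This proves the upper bound. ∎

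## Appendix B: The proof of the lower bound in Theorem 1

### B.1 One observable controls few Fourier coefficients

Let $\varphi_j$ be the real and imaginary parts of the entries of $\rho$ on the cube of (A2). Choose nonzero polynomials $P_j(u,z)$, of least degree in $z$, with $P_j(u,\varphi_j(u))=0$. By minimality, the analytic functions $\delta_j=(\partial_zP_j)(u,\varphi_j(u))$ are not identically zero. Fix a closed cube $\mathcal Q=u^0+[-\eta,\eta]^d$ inside the open one on which none of them vanishes. We regard functions on $\mathcal Q$ as functions on the torus $\mathbb T^d$ through $u_i=u_i^0+\eta\cos\vartheta_i$, and write $\partial_i=\partial/\partial\vartheta_i$.

Let $R$ be the complex algebra generated by all $\cos\vartheta_i$, $\sin\vartheta_i$, $\varphi_j$ and $1/\delta_j$. Let $R_L$ consist of the polynomials of degree at most $L$ in these generators. Implicit differentiation shows that $R$ is closed under each $\partial_i$, so $\partial_iR_L\subset R_{L+C}$.

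The algebra $R$ is an integral domain, because its elements are analytic. It is algebraic over $\mathbb C[\cos\vartheta_1,\dots,\cos\vartheta_d]$, so its transcendence degree is $d$. The affine Hilbert polynomial of a finitely generated domain has degree equal to its transcendence degree [23]. Hence $\dim R_L\le CL^d$ for $L\ge1$.

Let $\mathcal V\subset R_1$ be the real space of functions $\operatorname{Tr}(A\rho)$ with $A$ Hermitian. Let $\mathcal T_L$ be the trigonometric polynomials of degree at most $L$ in each variable.

**Lemma 6.** *For $L\ge2$ there are at most $CL$ polynomial maps $\mathcal V\to\mathcal T_L^*$, of degree at most $L^C$, with the following property. For all $q$ in a dense subset of $\mathcal V$ and all continuous $g$, the functional $p\mapsto\int_{\mathbb T^d}p\,g(q)$ lies in the span of their values at $q$.*

*Proof.* Let $\Gamma=\{0,\dots,L\}^d$. Let $\mathcal L_\nu$, $\nu\in\Gamma$, be the tensor-product Lagrange polynomials, so that $\mathcal L_\nu(\nu')=\delta_{\nu\nu'}$ on $\Gamma$. For $\mathbf p=(p_\nu)\in\mathcal T_L^\Gamma$, define
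$$T_q\mathbf p=e^{-tq}\sum_{\nu\in\Gamma}\mathcal L_\nu(-\mathrm i\partial)\big[e^{\mathrm i\nu\cdot\vartheta}p_\nu e^{tq}\big].$$
Since $e^{-tq}\partial_ie^{tq}=\partial_i+t\,\partial_iq$, this is a polynomial in $t$ of degree at most $dL$ with coefficients in $R_{CL}$. So $T_q$ has rank at most $CL^{d+1}$. In fixed bases, its matrix entries are polynomials in $q$ of degree at most $dL$.

Suppose that $T_q\mathbf p=0$. The Fourier coefficient of $e^{tq}T_q\mathbf p$ at $\nu\in\Gamma$ gives $\int p_\nu e^{tq}=0$ for all $t$. Expanding in $t$ and using the Weierstrass theorem, we get $\int p_\nu g(q)=0$ for every continuous $g$.

Let $Z_q\subset\mathcal T_L$ be spanned by all components of all elements of $\ker T_q$. The functionals in the lemma lie in its annihilator $Z_q^\perp$. Since $\ker T_q\subset Z_q^\Gamma$,
$$(L+1)^d\dim Z_q^\perp\le\operatorname{rank}T_q\le CL^{d+1}.$$

It remains to parametrize $Z_q^\perp$. Consider any matrix with $b$ columns whose entries are polynomials in $q$ of degree at most $\Delta$. Choose a largest minor that is not identically zero. Off its zero set, Cramer's rule gives a basis of the kernel with polynomial entries of degree at most $b\Delta$. Apply this to $T_q$. Then apply it to the matrix whose rows are the components of the resulting basis vectors, whose kernel is $Z_q^\perp$. Outside a proper algebraic subset of $\mathcal V$, we obtain a polynomial basis of $Z_q^\perp$ of degree $O(L^{3d+1})$. ∎

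### B.2 A hard target

**Lemma 7.** *There is a constant $c_*>0$ with the following property. For all integers $k,N\ge1$ with $N\le c_*k^{d-1}$, there are a smooth $f\in\mathcal H^r$ and a linear map $\Lambda$ from $C^1(\mathcal Q)$ to a Euclidean space such that*
$$|\Lambda G|\le C\min\big\{\|\nabla G\|_{L^2(\mathcal Q)},\ k\|G\|_{L^2(\mathcal Q)}\big\}\tag{8}$$
*for all $G$, and*
$$\Big|\Lambda\Big(f-\sum_{j=1}^Ng_j(q_j)\Big)\Big|\ge ck^{1-r}\tag{9}$$
*for all $q_j\in\mathcal V$ and $g_j\in C^1(\mathbb R)$.*

*Proof. The map.* Divide $[\pi/4,3\pi/4]^d$ into $m=k^d$ cubes of side $h=\pi/(2k)$ with centres $\vartheta^a$. Put $I_a=\vartheta^a+[-h/8,h/8]^d$ and $J=\prod_i\sin^2\vartheta_i$. Let $\mathcal K$ be the product Fejér kernel of degree $L-2$ and integral one, where $L=C_2k$ for a large integer $C_2$. Define
$$\ell_a(G)=\int_{I_a}\mathcal K*(J\,\partial_1G),\qquad\Lambda G=k^{d/2}\big(\ell_a(G)\big)_{a\le m}.$$
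Integration by parts gives $\ell_a(G)=\int p_aG$ for some $p_a\in\mathcal T_L$.

By Cauchy–Schwarz, $|\Lambda G|\le C\|\mathcal K*(J\partial_1G)\|_{L^2(\mathbb T^d)}$. This norm is at most $\|J\partial_1G\|_2$. Writing $J\partial_1G=\partial_1(JG)-G\partial_1J$ shows that it is also at most $L\|JG\|_2+\|G\partial_1J\|_2$. Both $J^2$ and $(\partial_1J)^2$ are bounded by a constant times the absolute Jacobian of $\vartheta\mapsto u$. This proves (8).

*The candidates.* Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi(v)=v_1$ on $[-\frac14,\frac14]^d$. For $\varepsilon\in\{\pm1\}^m$ and $\vartheta\in(0,\pi)^d$, put
$$f_\varepsilon(u(\vartheta))=c_1h^r\sum_a\varepsilon_a\psi\big((\vartheta-\vartheta^a)/h\big),$$
and extend by zero outside $\mathcal Q$. For small $c_1$, all these functions lie in $\mathcal H^r$.

On $\vartheta^a+[-h/4,h/4]^d$ we have $\varepsilon_aJ\partial_1f_\varepsilon\ge2^{-d}c_1h^{r-1}$. Everywhere on the torus, $|J\partial_1f_\varepsilon|\le Cc_1h^{r-1}$. The mass of $\mathcal K$ outside $[-h/8,h/8]^d$ is $O(1/C_2)$. So, for large $C_2$,
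$$\varepsilon_a\ell_a(f_\varepsilon)\ge ch^{d+r-1}\quad\text{for all }a.\tag{10}$$

*Counting signs.* Let $G=\sum_{j\le N}g_j(q_j)$ with every $q_j$ in the dense set of Lemma 6. Taking real and imaginary parts in that lemma, we find that $(\ell_a(G))_a$ belongs to a fixed family of the form
$$\pi(b,\mathbf q)=\sum_{j=1}^{v_1}b_j\pi_j(\mathbf q),\qquad b\in\mathbb R^{v_1},\quad\mathbf q\in\mathcal V^N\cong\mathbb R^{v_2}.$$
Here $v_1\le CNk$ and $v_2\le CN$, and the $\pi_j$ are polynomial maps into $\mathbb R^m$ of degree at most $\Delta$, where $1\le\Delta\le L^C$. Include the constant vector $(1,\dots,1)$ among the $\pi_j$. Then $v=v_1+v_2\le Cc_*m\le m$ for small $c_*$.

We use Warren's theorem [24, Theorem 2] in this form: the complement of the zero sets of $M\ge v$ polynomials of degree at most $D$ in $\mathbb R^v$ has at most $2(4eDM/v)^v$ connected components.

Every sign vector of $\pi$ without zeros occurs with $b\in(-1,1)^{v_1}$. Substitute $b_j=\mathsf T_\Delta(\beta_j)$, where $\mathsf T_\Delta$ is the Chebyshev polynomial. Apply Warren's theorem to the $m$ coordinates of $\pi$ together with the $v_1$ polynomials $1-\mathsf T_\Delta(\beta_j)^2$. All have degree at most $2\Delta$. The set $\{|\mathsf T_\Delta|<1\}$ has $\Delta$ components, each mapped onto $(-1,1)$. So each sign vector occupies at least $\Delta^{v_1}$ components, and the number of sign vectors is at most
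$$2\Delta^{v_2}(16em/v)^v.$$
This is less than $e^{m/8}$ for small $c_*$, since $v\le Cc_*m$, $v_2\log\Delta\le Cc_*m$ and $m\ge1/c_*$.

By Hoeffding's inequality, a uniformly random $\varepsilon$ agrees with a given sign vector in at least $3m/4$ places with probability at most $e^{-m/8}$. Fix an $\varepsilon$ for which this happens for none of the counted vectors.

Then every $G=\sum_{j\le N}g_j(q_j)$ has $\varepsilon_a\ell_a(G)\le0$ for at least $m/4$ indices. Otherwise we could move the $q_j$ slightly into the dense set and add a small multiple of $(1,\dots,1)$. This would produce a counted vector that agrees with $\varepsilon$ in at least $3m/4$ places. With (10), we conclude that
$$|\Lambda(f_\varepsilon-G)|\ge k^{d/2}(m/4)^{1/2}\,ch^{d+r-1}\ge c'k^{1-r}.\qquad∎$$

### B.3 Signal strength and shot noise

Let $k$ be an integer with $k\ge k_1:=\lceil(2/c_*)^{1/(d-1)}\rceil$, and put $N=\lfloor c_*k^{d-1}/2\rfloor\ge1$. Take $f$ and $\Lambda$ from Lemma 7 for $2N$ terms. Consider any DQNN with $n$ qubits, at most $S$ shots and error $\epsilon$ on $f$.

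Write $Q=\sum_PQ_P$, where $P$ runs over the $4^n$ Pauli strings and $Q_P$ depends only on the $s_P$ outcomes of $P$. Unused strings have $s_P=0$ and $Q_P=0$. The mean of $Q_P$ has the form $G_P=g_P(q_P)$, where $g_P$ is a polynomial, or a sigmoid sum if $S=\infty$. Put $v_P=\int_{\mathcal Q}\operatorname{Var}Q_P$. Independence gives
$$\Big\|f-\sum_PG_P\Big\|_{L^2(\mathcal Q)}^2+\sum_Pv_P\le\epsilon^2.\tag{11}$$

If $N\ge4^n$, then (8), (9) and (11) give $\epsilon\ge ck^{-r}$. Choosing $k=\lceil C4^{n/(d-1)}\rceil$ proves $E(n,S)\ge c\,4^{-nr/(d-1)}$. This settles $S=\infty$. From now on, $S$ is finite and $k\ge k_1$ is arbitrary.

*Few strings have a strong signal.* Let $V$ be the isometry $v\mapsto U(v\otimes|0\rangle)$. Put $\Pi=VV^\dagger$ and $\lambda_P=\|V^\dagger PV\|\le1$. The identity $\sum_PP\,\Pi\,P=2^n\operatorname{Tr}(\Pi)\,I$ gives
$$\sum_P\lambda_P^2\le\sum_P\operatorname{Tr}(\Pi P\Pi P)=4^{n_0}2^n.\tag{12}$$

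*A weak signal limits the gradient.* We claim that on $\mathcal Q$,
$$|\nabla q_P|^2\le C\lambda_P^2(1-q_P^2).\tag{13}$$
We may assume $\lambda_P>0$. The two functions $\phi=1\pm q_P/\lambda_P$ are nonnegative and have uniformly bounded $C^2$ norms on a fixed neighbourhood of $\mathcal Q$. For a small constant $t>0$, Taylor's formula gives
$$0\le\phi(u-t\nabla\phi(u))\le\phi(u)-\tfrac t2|\nabla\phi(u)|^2 .$$
Hence $|\nabla q_P|^2\le C\lambda_P^2(1-|q_P|/\lambda_P)$, which implies (13).

The Cramér–Rao inequality for $s_P$ independent signs with mean $z$ states that $(1-z^2)g_P'(z)^2\le s_P\operatorname{Var}Q_P$. Together with (8) and (13), it gives
$$|\Lambda G_P|\le C\|\nabla G_P\|_{L^2(\mathcal Q)}\le C\lambda_P\sqrt{s_Pv_P}.\tag{14}$$

*The weak strings can be replaced by $N$ terms.* Call the $N$ strings with the largest $\lambda_P$ strong, or all strings if $N\ge4^n$. Call the others weak. By (12), each weak string has
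$$\lambda_P^2\le\lambda^2:=\min\{1,\,4^{n_0}2^n/N\}.$$
By (11), (14) and Cauchy–Schwarz,
$$b:=\sum_{P\text{ weak}}|\Lambda G_P|\le C\lambda\sqrt S\,\epsilon .$$
If $b>0$, draw $N$ weak strings independently with probabilities $|\Lambda G_P|/b$. Let $G'$ be the average of the functions $bG_P/|\Lambda G_P|$ drawn. Then $\Lambda G'$ has mean $\sum_{P\text{ weak}}\Lambda G_P$ and mean squared deviation at most $b^2/N$. So some outcome satisfies
$$\Big|\Lambda\Big(G'-\sum_{P\text{ weak}}G_P\Big)\Big|\le\frac b{\sqrt N}.$$
If $b=0$, take $G'=0$.

The function $G'+\sum_{P\text{ strong}}G_P$ has at most $2N$ terms, so (9) applies to it. With (8) and (11), we obtain
$$ck^{1-r}\le Ck\,\epsilon+C\lambda\sqrt{S/N}\,\epsilon .$$
Since $N$ has order $k^{d-1}$, this proves that for every integer $k\ge k_1$,
$$E(n,S)\ge\frac{c\,k^{-r}}{1+\big(S\min\{k^{-d-1},\,2^nk^{-2d}\}\big)^{1/2}}.$$
The three choices $k=k_1\lceil(2^nS)^{1/(2d)}\rceil$, $k=k_1\lceil S^{1/(d+1)}\rceil$ and $k=k_1$ give the remaining three terms of $\mathcal R(n,S)$. This completes the proof of Theorem 1. ∎

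The last two choices use only $\lambda_P\le1$ and not (12). They therefore apply to any finite collection of two-outcome measurements made in separate runs, as stated in Section 4.
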